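\documentclass[11pt]{article}

\usepackage{times}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[numbers]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ch}{\mathcal{C}}
\newcommand{\ball}{\mathcal{B}}
\newcommand{\hmax}{h_{\max}}
\newcommand{\bmax}{b_{\max}}
\newcommand{\kmax}{k_{\max}}
\newcommand{\xhat}{\widehat{x}}
\newcommand{\ltwo}[1]{\|#1\|_2}
\newcommand{\lmu}[1]{\|#1\|_\mu}
\newcommand{\inprod}[2]{\langle #1,\,#2\rangle}

\begin{document}

\title{A Short Proof of the Hitting Time Bound for\\ Stochastic Gradient Langevin Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
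We give a short, self-contained proof of the theorem of Zhang, Liang and Charikar that bounds the hitting time of Stochastic Gradient Langevin Dynamics (SGLD) in terms of a restricted Cheeger constant. We follow one function, the probability of not having reached the target, and show that its $L^2$ norm contracts at every step. The main estimate consists of two triangle inequalities and a comparison of level sets. It requires no auxiliary Markov chain, no conductance bound and no smoothing. The theorem is recovered under its original assumptions, and the leading term of its iteration bound improves from $d^4$ to $d^2$ in the dimension~$d$.
\end{abstract}

\section{Introduction}

A noisy optimization method can reach a good solution long before it reaches equilibrium. Consider Stochastic Gradient Langevin Dynamics (SGLD)~\citep{welling2011}, which perturbs each stochastic gradient step by a Gaussian vector. If the objective has several deep basins, the iterates take exponentially long to distribute themselves among the basins. An optimizer, however, may be content with one visit to the bottom of any of them.

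\citet{zhang2017} made this observation quantitative. Their main theorem states that SGLD enters a neighborhood of any target set in time polynomial in the problem parameters and in the inverse of an isoperimetric quantity, the \emph{restricted Cheeger constant}. Their guarantees for local minima, for empirical risk minimization and for the zero-one loss all rest on it. The proof occupies five lemmas and four claims. It builds a lazy Metropolis--Hastings chain and a second, absorbed chain, and bounds the restricted conductance of the first by partitioning the space into three sets. It then adapts the curve method of \citet{lovasz1993} to the second chain, and finally extracts SGLD from that chain as a subsequence.

The later work we know of either keeps the conductance method or narrows the question. \citet{mangoubi2018} use the method for simulated annealing, and in~\citep{mangoubi2019} for the Metropolis-adjusted algorithm. \citet{zou2021} sharpen the comparison with a Metropolis chain to obtain sampling guarantees. \citet{chen2020} give a direct and elementary analysis through the expected decrease of the objective. Their polynomial bounds concern approximate stationary points, and do not give the isoperimetric bound for an arbitrary target.

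The closest work in spirit is that of \citet{andrieu2026}, who avoid conductance in bounding spectral gaps. They smooth a test function with an auxiliary kernel, control its gradient by a Fisher information bound, and apply the Poincar\'e inequality of the Langevin diffusion. Their transfer theorem assumes that the chain preserves a positive continuous density on $\R^d$. In our setting the space is compact and possibly non-convex, and SGLD does not in general preserve the Gibbs measure.

\paragraph{Contributions} We prove the main theorem of \citet[Theorem~1]{zhang2017}, together with its explicit form~\citep[Theorem~4]{zhang2017}, by an argument about the SGLD chain alone. The two auxiliary chains, the conductance, the three-set partition and the Lov\'asz--Simonovits curve all disappear. We do not invoke Cheeger's inequality, a diffusion or a spectral theorem in their place. As a by-product, the dimension factor in the leading term of the iteration bound drops from $d^4$ to $d^2$. This gain comes from comparing Gaussian steps at a dimension-free distance; a contraction rate without the corresponding factor $1/d$ already appears, for sampling, in~\citep{zou2021}.

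\paragraph{Techniques} Let $u(x)$ be the probability that the chain started at $x$ has not hit the target by a given time. Let $a(x)$ be four times the root mean square change of $u$ in one step from $x$. Steps taken from nearby points $x,x'$ have overlapping distributions, so the triangle inequality gives
\begin{align}\label{eqn:two-point}
u(x)-a(x)\leq u(x')+a(x').
\end{align}
Hence each superlevel set of $u+a$ contains a whole neighborhood of the corresponding superlevel set of $u-a$. Isoperimetry makes the former set larger by a fixed factor, which is possible only if $a$ is a fixed fraction of $u$ in $L^2$. This is the Poincar\'e inequality we need, and we obtain it without differentiating any function. The failure of reversibility then costs one application of Cauchy--Schwarz. Laziness is unnecessary because $u$ decreases with time.

Several ingredients are borrowed. Combining one-step overlap with isoperimetry is standard for geometric random walks~\citep{lovasz1993,andrieu2024}, and so is bounding exit times by a Dirichlet form (see e.g.~\citep{huang2022}). Inequalities of the form~\eqref{eqn:two-point} define the Sobolev spaces of \citet{hajlasz1996}. Integrating an isoperimetric inequality over enlarged level sets is a classical device~\citep{bobkov1997}, and \citet{tessera2008} compares notions of gradient at a fixed scale. Our two preparatory lemmas rework computations from~\citep{zhang2017}, as indicated where they are stated. What we contribute is the proof of Lemma~\ref{lemma:hitting}, which leads from these elementary facts directly to the hitting time.

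\paragraph{Notation} We write $\ltwo{\cdot}$ for the Euclidean norm, $\ball(x;r)$ for the closed ball, $d(x,A)$ for the distance from a point to a set, and $t_+:=\max\{t,0\}$. A subset $A$ of the parameter space $K$ has closed and open neighborhoods
\[
A_r:=\{x\in K: d(x,A)\leq r\}\quad\mbox{and}\quad A^r:=\{x\in K: d(x,A)<r\}.
\]
The norm and inner product of $L^2(\mu)$ carry the subscript $\mu$. Spatial integrals are over $K$ unless marked otherwise.

\section{Algorithm and main results}

This section recalls the setting of~\citep{zhang2017} and states the theorem.

\subsection{The SGLD algorithm}

Let $K\subset\R^d$ be compact and let $f:K\to\R$ be the objective. A query at $x\in K$ returns a fresh random vector $g(x)$ with mean $\nabla f(x)$. The algorithm has an inverse temperature $\xi$, a stepsize $\eta$, a maximal step length $D$ and a horizon $\kmax$. It draws $x_0$ uniformly from $K$, and for $k=1,\dots,\kmax$ it sets
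\begin{align}\label{eqn:sgld}
y_k=x_{k-1}-\eta\,g(x_{k-1})+\sqrt{2\eta/\xi}\,w_k,\qquad
x_k=\begin{cases}y_k&\mbox{if }y_k\in K\cap\ball(x_{k-1};D),\\ x_{k-1}&\mbox{otherwise},\end{cases}
\end{align}
with independent noise $w_k\sim N(0,I)$. The output $\xhat$ is a point with the smallest value of $f$ among $x_0,\dots,x_{\kmax}$.

\subsection{Restricted Cheeger constant}

Let $\mu_f$ denote both the probability measure on $K$ proportional to $e^{-f}$ and its density. The restricted Cheeger constant of $V\subset K$ is
\begin{align}\label{eqn:cheeger}
\Ch_f(V):=\liminf_{\epsilon\searrow0}\ \inf_{A\subset V}\ \frac{\mu_f(A_\epsilon)-\mu_f(A)}{\epsilon\,\mu_f(A)},
\end{align}
where $A$ ranges over Borel sets of positive measure. It is the slowest relative rate at which a subset of $V$ gains mass when enlarged.

\subsection{Generic non-asymptotic bounds}

The hypotheses are those of~\citep{zhang2017}. Neither $K$ nor $f$ has to be convex.

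\begin{assumption}[parameter space, objective and gradient noise]\label{assumption:main}
There are positive constants $\hmax,B,L,G,\bmax$ for which the following hold at all $x,y\in K$.
\begin{enumerate}[(i)]
\item For $0<h\leq\hmax$, the distribution $N(x,2hI)$ gives $K$ mass at least $1/3$.
\item The function $f$ is differentiable, $0\leq f(x)\leq B$, and $|f(y)-f(x)-\inprod{y-x}{\nabla f(x)}|\leq\frac L2\ltwo{y-x}^2$.
\item If $\ltwo{v}\leq\bmax$, then $\E\,e^{\inprod{v}{g(x)}^2}\leq e^{G^2\ltwo{v}^2}$.
\end{enumerate}
\end{assumption}

\begin{theorem}[Zhang, Liang and Charikar]\label{theorem:main}
Under Assumption~\ref{assumption:main}, let $U\subset K$, $\xi,\rho>0$ and $\delta\in(0,1)$, with $\Ch_{\xi f}(K\backslash U)>0$. There is $\eta_0>0$ such that for every $\eta\in(0,\eta_0]$, SGLD with $D:=4\sqrt{2\eta d/\xi}$ and a suitable horizon
\begin{align}\label{eqn:kmax}
\kmax\leq\frac{M}{\min\{1,\Ch_{\xi f}(K\backslash U)\}^4}
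\end{align}
satisfies, with probability at least $1-\delta$,
\begin{align}\label{eqn:risk}
f(\xhat)\leq\sup_{x\in U_\rho}f(x).
\end{align}
Here $M$ is a polynomial in $(B,L,G,\log(1/\delta),d,\xi,\eta_0/\eta,\hmax^{-1},\bmax^{-1},\rho^{-1})$.
\end{theorem}

Positivity of the restricted Cheeger constant is implicit in the original statement, since otherwise~\eqref{eqn:kmax} gives no finite horizon. Formulas for $\eta_0$ and $M$ appear in Appendix~\ref{sec:proof-theorem}. There we also recover the explicit stepsize range and hitting time of~\citep[Theorem~4]{zhang2017}.

\begin{proof}[Proof sketch]
After rescaling we may take $\xi=1$. It is enough that some iterate lands in $U_\rho$. Fix a length $s$ of order $\sqrt\eta$, and write $\Ch$ for the restricted Cheeger constant. We use three facts. First, enlarging a subset of $K\backslash U_\rho$ by $s$ multiplies its mass by at least $e^{s\Ch}$. Second, steps from two points within distance $s$ have constant overlap. Third, detailed balance for $\mu_f$ holds up to a relative error $O(\eta)$. The first fact iterates definition~\eqref{eqn:cheeger}, and the other two are read off from the transition density.

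Through inequality~\eqref{eqn:two-point}, the first two facts show that the survival probability has one-step fluctuations of relative size at least of order $\sqrt\eta\,\Ch$. For small $\eta$ this dominates the $O(\eta)$ error in detailed balance. The squared norm of the survival probability therefore shrinks by a factor $1-\Omega(\eta\,\Ch^2)$ per step. Appendix~\ref{sec:proof} contains the complete proof.
\end{proof}

\section{Conclusion}

The hitting time bound for SGLD follows from growth of neighborhoods, overlap of nearby steps and approximate detailed balance, all applied to the survival probability. Since the statement is unchanged, the proof can be substituted wherever the theorem is used in~\citep{zhang2017}. Lemma~\ref{lemma:hitting} does not mention Gaussian noise or gradients, so it may be useful for other unadjusted algorithms. The fourth power in~\eqref{eqn:kmax} arises because we bound the error in detailed balance by its worst case. It would be interesting to know whether cancellations in this error allow a smaller power under the same assumptions.

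\appendix

\section{Proof of Theorem~\ref{theorem:main}}
\label{sec:proof}

We begin with a hitting time bound for any chain that has the three properties listed in the proof sketch. We then apply it to SGLD. The two lemmas that verify the properties are proved last.

\subsection{Hitting time of nearly reversible chains}

Consider a Markov chain on $K$ that moves from $x$ according to a sub-probability density $p(x,\cdot)$, and stays at $x$ with the remaining probability. Its transition operator $P$ satisfies
\begin{align}\label{eqn:operator}
u(x)-Pu(x)=\int p(x,y)\,(u(x)-u(y))\,dy.
\end{align}
Let $\mu$ be a probability density on $K$, not necessarily stationary, and put $m(x,y):=\mu(x)p(x,y)$. We write $\Prob_x$ for the law of the chain started at $x$.

\begin{lemma}\label{lemma:hitting}
Let $V\subset K$ be a Borel set and $\tau:=\min\{k\geq0:x_k\notin V\}$. Let $s,\gamma>0$ and $\theta:=\tanh(\gamma/4)$. Suppose that
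\begin{align}
\mu(A^s)&\geq e^\gamma\mu(A)&&\mbox{for all Borel }A\subset V,\label{eqn:growth}\\
\int\min\{p(x,y),p(x',y)\}\,dy&\geq\frac1{16}&&\mbox{for all }x,x'\in K\mbox{ with }\ltwo{x-x'}<s,\label{eqn:overlap}\\
|m(y,x)-m(x,y)|&\leq\frac\theta8\,m(x,y)&&\mbox{for all }x,y\in K.\label{eqn:balance}
\end{align}
Then $\int\Prob_x(\tau>t)^2\,\mu(x)\,dx\leq e^{-\theta^2t/64}$ for every real $t\geq0$.
\end{lemma}

\begin{proof}
Let $u_k(x):=\Prob_x(\tau>k)$, which vanishes outside $V$. Fix an integer $k\geq0$ and set
\[
u:=u_k,\qquad a(x):=4\Big(\int p(x,y)\,(u(x)-u(y))^2\,dy\Big)^{1/2}.
\]

\noindent\emph{Step 1: a lower bound on $a$.} Let $\ltwo{x-x'}<s$, and let $q$ be the measure with density $\min\{p(x,\cdot),p(x',\cdot)\}$. By~\eqref{eqn:overlap} and the triangle inequality in $L^2(q)$,
\[
\tfrac14|u(x)-u(x')|\leq\|u(x)-u(\cdot)\|_{L^2(q)}+\|u(\cdot)-u(x')\|_{L^2(q)}\leq\tfrac14a(x)+\tfrac14a(x').
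\]
Thus $u(x)-a(x)\leq u(x')+a(x')$. For $\lambda>0$, the set $\{u+a>\lambda\}$ therefore contains the open $s$-neighborhood of $\{u-a>\lambda\}$. The latter set lies in $V$, so~\eqref{eqn:growth} gives
\[
\mu(\{u+a>\lambda\})\geq e^\gamma\,\mu(\{u-a>\lambda\}).
\]
Integrate against $2\lambda\,d\lambda$ on $(0,\infty)$ and take square roots. Since $0\leq u\leq(u-a)_++a$, we get
\[
\lmu{u}+\lmu{a}\geq\lmu{u+a}\geq e^{\gamma/2}\lmu{(u-a)_+}\geq e^{\gamma/2}\big(\lmu{u}-\lmu{a}\big).
\]
As $\theta=(e^{\gamma/2}-1)/(e^{\gamma/2}+1)$, this rearranges to
\begin{align}\label{eqn:poincare}
\lmu{a}\geq\theta\,\lmu{u}.
\end{align}

\noindent\emph{Step 2: absorbing the error in detailed balance.} Write $(u(x)-u(y))^2$ as the sum of $u(x)(u(x)-u(y))$ and $u(y)(u(y)-u(x))$, and exchange the variables in the integral of the second term. Then
\begin{align*}
\frac{\lmu{a}^2}{16}&=\iint\big(m(x,y)+m(y,x)\big)\,u(x)\,(u(x)-u(y))\,dx\,dy\\
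&\leq2\inprod{u}{u-Pu}_\mu+\frac\theta8\iint m(x,y)\,u(x)\,|u(x)-u(y)|\,dx\,dy\\
&\leq2\inprod{u}{u-Pu}_\mu+\frac{\theta\,\lmu{u}\lmu{a}}{32}.
\end{align*}
The second line uses~\eqref{eqn:operator} and~\eqref{eqn:balance}. The third uses Cauchy--Schwarz and $\int p(x,y)\,dy\leq1$. By~\eqref{eqn:poincare}, the last term is at most $\lmu{a}^2/32$, and so
\begin{align}\label{eqn:coercive}
\inprod{u}{u-Pu}_\mu\geq\frac{\lmu{a}^2}{64}\geq\frac{\theta^2}{64}\lmu{u}^2.
\end{align}

\noindent\emph{Step 3: iteration.} We have $u_{k+1}\leq u_k$ by definition, and $u_{k+1}=\mathbf{1}_V\,Pu_k\leq Pu_k$ by the Markov property. Multiplying these two bounds and using~\eqref{eqn:coercive},
\[
\lmu{u_{k+1}}^2\leq\inprod{u_k}{Pu_k}_\mu\leq(1-\theta^2/64)\,\lmu{u_k}^2.
\]
Condition~\eqref{eqn:growth} with $A=V$ gives $\lmu{u_0}^2=\mu(V)\leq e^{-\gamma}\leq e^{-\theta^2/64}$. Hence $\lmu{u_k}^2\leq e^{-(k+1)\theta^2/64}$ for all $k$, and we take $k=\lfloor t\rfloor$.
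\end{proof}

\subsection{Proof of the theorem}
\label{sec:proof-theorem}

We first treat $\xi=1$. The parameter $\omega$ below serves only for comparison with~\citep{zhang2017}; Theorem~\ref{theorem:main} uses $\omega=1$.

\begin{theorem}\label{theorem:explicit}
Under Assumption~\ref{assumption:main}, run the recursion~\eqref{eqn:sgld} indefinitely from a uniform $x_0$, with $\xi=1$ and $D=4\sqrt{2\eta d}$. Let $U\subset K$, $\rho>0$, $\delta\in(0,1)$ and $\omega\geq1$, and let $\Ch$ be a real number with $0<\Ch\leq\Ch_f(K\backslash U)$. If
\begin{align}\label{eqn:stepsize}
0<\eta\leq\min\Big\{16\,\omega\rho^2,\ \hmax,\ \frac{\bmax^2}{8d},\ \frac1{2^{14}d(G^2+L)},\ \frac{\Ch^2}{2^{28}\,\omega d^2(G^2+L)^2}\Big\},
\end{align}
then with probability at least $1-\delta$,
\begin{align}\label{eqn:hitting-time}
\tau:=\min\{k\geq0:x_k\in U_\rho\}\leq\frac{2^{16}\,(B+2\log(1/\delta))}{\min\{1,\eta\,\Ch^2/\omega\}}.
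\end{align}
\end{theorem}

The choice $\omega=d$ gives \citep[Theorem~4]{zhang2017} with explicit constants. When $\eta$ equals the last term of~\eqref{eqn:stepsize} and $\eta\,\Ch^2\leq\omega$, the bound~\eqref{eqn:hitting-time} has order $\omega^2d^2(G^2+L)^2(B+\log(1/\delta))/\Ch^4$. In this regime, taking $\omega=1$ saves a factor $d^2$.

To deduce Theorem~\ref{theorem:main}, observe that~\eqref{eqn:sgld} is unchanged when $(f,g,\eta,\xi)$ is replaced by $(\xi f,\xi g,\eta/\xi,1)$. The constants $(B,L,G,\bmax)$ then become $(\xi B,\xi L,\xi G,\bmax/\xi)$. Put
\[
\Ch:=\min\{1,\Ch_{\xi f}(K\backslash U)\},\qquad
R:=1+\frac1{16\rho^2}+\frac1{\hmax}+\frac{8d\xi^2}{\bmax^2}+2^{28}d^2(\xi^2G^2+\xi L)^2,
\]
and $\eta_0:=\xi\Ch^2/R$. For $\eta\leq\eta_0$, the stepsize $\eta/\xi$ satisfies the rescaled condition~\eqref{eqn:stepsize} with $\omega=1$; for its fourth term, use $t\leq1+t^2$. Moreover $(\eta/\xi)\,\Ch^2=(\eta/\eta_0)\,\Ch^4/R\leq1$. Let $\kmax$ be the rescaled bound~\eqref{eqn:hitting-time}, rounded up. Then~\eqref{eqn:kmax} holds with
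\[
M:=1+2^{16}\,\big(\xi B+2\log(1/\delta)\big)\,R\,\frac{\eta_0}{\eta}.
\]
With probability at least $1-\delta$ we have $\tau\leq\kmax$, and then $f(\xhat)\leq f(x_\tau)$ gives~\eqref{eqn:risk}.

\paragraph{Proof of Theorem~\ref{theorem:explicit}} Let $\varphi$ be the density of $N(0,2\eta I)$. The SGLD chain has the form~\eqref{eqn:operator} with
\begin{align}\label{eqn:density}
p(x,y)=\mathbf{1}\{\ltwo{y-x}\leq D\}\ \E\,\varphi(y-x+\eta\,g(x)),\qquad x,y\in K.
\end{align}
We take $\mu:=\mu_f$ and $V:=K\backslash U_\rho$. Two lemmas, proved in Appendix~\ref{sec:technical}, supply the hypotheses of Lemma~\ref{lemma:hitting}.

\begin{lemma}\label{lemma:growth}
If $0<s\leq\rho$, then $\mu(A^s)\geq e^{s\Ch}\mu(A)$ for every Borel set $A\subset K\backslash U_\rho$.
\end{lemma}

\begin{lemma}\label{lemma:one-step}
Suppose that $\eta\leq\min\{\hmax,\bmax^2/(8d)\}$ and that $\beta:=D^2(G^2+L)=32\eta d(G^2+L)$ is at most $1/2$. Then $|m(y,x)-m(x,y)|\leq2\beta\,m(x,y)$ for all $x,y\in K$, and~\eqref{eqn:overlap} holds for every $s\leq\sqrt\eta/4$.
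\end{lemma}

\noindent Lemma~\ref{lemma:growth} is a version of \citep[Claim~4]{zhang2017}. Lemma~\ref{lemma:one-step} condenses the density calculations in \citep[Claims~2 and~3]{zhang2017}, and uses the same two inequalities for the exponential.

Choose $s:=\frac14\sqrt{\eta/\omega}$, $\gamma:=s\Ch$ and $\theta:=\tanh(\gamma/4)$. Then $s\leq\min\{\rho,\sqrt\eta/4\}$. The last two terms of~\eqref{eqn:stepsize}, followed by $\tanh t\geq\frac12\min\{1,t\}$ for $t\geq0$, give
\begin{align}\label{eqn:theta}
2^9\beta=2^{14}\eta d(G^2+L)\leq\min\big\{1,\Ch\sqrt{\eta/\omega}\big\}\leq32\,\theta.
\end{align}
In particular $2\beta\leq\theta/8$ and $\beta\leq1/2$, so the two lemmas yield~\eqref{eqn:growth}--\eqref{eqn:balance}. Since $0\leq f\leq B$, the uniform density on $K$ is at most $e^B\mu$. Jensen's inequality and Lemma~\ref{lemma:hitting} now imply
\[
\Prob(\tau>t)^2\leq e^B\int\Prob_x(\tau>t)^2\,\mu(x)\,dx\leq e^{B-\theta^2t/64}.
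\]
The right-hand side equals $\delta^2$ at $t=64(B+2\log(1/\delta))/\theta^2$. By~\eqref{eqn:theta}, this $t$ is at most the bound in~\eqref{eqn:hitting-time}.\qed

\subsection{Proof of technical lemmas}
\label{sec:technical}

\subsubsection{Proof of Lemma~\ref{lemma:growth}}

Fix $0<c<\Ch$ and let $\epsilon:=s/n$. By~\eqref{eqn:cheeger}, once $n$ is large, every Borel set $S\subset K\backslash U$ satisfies $\mu(S_\epsilon)\geq(1+c\epsilon)\mu(S)$. All points of $A$ are farther than $\rho\geq s$ from $U$, so $A_{i\epsilon}\subset A^s\subset K\backslash U$ for $0\leq i\leq n-1$. Also $(A_{i\epsilon})_\epsilon\subset A_{(i+1)\epsilon}$. Therefore
\[
\mu(A^s)\geq\mu(A_{(n-1)\epsilon})\geq(1+cs/n)^{n-1}\mu(A).
\]
Let $n\to\infty$ and then $c\nearrow\Ch$.\qed

\subsubsection{Proof of Lemma~\ref{lemma:one-step}}

By Jensen's inequality and homogeneity, Assumption~\ref{assumption:main}(iii) gives $\E\inprod{v}{g(x)}^2\leq G^2\ltwo{v}^2$ for all $v\in\R^d$. Hence $\ltwo{\nabla f(x)}\leq G$ and $\E\ltwo{g(x)}^2\leq dG^2$.

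Fix $x,y\in K$ with $\ltwo{y-x}\leq D$, and put $Z:=-\frac12\inprod{y-x}{g(x)}$. Expanding the square in the Gaussian density in~\eqref{eqn:density},
\[
\frac{p(x,y)}{\varphi(y-x)}=\E\exp\Big(Z-\frac\eta4\ltwo{g(x)}^2\Big).
\]
By Jensen's inequality this is at least $\exp(\E Z-\eta dG^2/4)$. For an upper bound we use $e^t\leq t+e^{t^2}$, which is clear for $t\geq1$ and follows from $e^t\leq1+t+t^2$ for $t\leq1$. As $D/2\leq\bmax$, Assumption~\ref{assumption:main}(iii) bounds the ratio by
\[
\E e^Z\leq\E Z+e^{G^2D^2/4}\leq1+\E Z+G^2D^2/2\leq\exp(\E Z+G^2D^2/2).
\]
Since $\eta d/4\leq D^2/2$, the two bounds combine to
\begin{align}\label{eqn:log-density}
\Big|\log\frac{p(x,y)}{\varphi(y-x)}+\frac12\inprod{y-x}{\nabla f(x)}\Big|\leq\frac{G^2D^2}2.
\end{align}

\paragraph{Detailed balance} By~\eqref{eqn:log-density} and Assumption~\ref{assumption:main}(ii), the logarithm of $e^{-f(x)}p(x,y)$ is within $\beta/2$ of
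\[
\log\varphi(y-x)-\tfrac12\big(f(x)+f(y)\big),
\]
which is symmetric in $x$ and $y$. So $m(y,x)/m(x,y)$ lies in $[e^{-\beta},e^\beta]\subset[1-2\beta,1+2\beta]$. If $\ltwo{y-x}>D$, then $m(x,y)=m(y,x)=0$.

\paragraph{Overlap} For $\ltwo{y-x}\leq D$, inequality~\eqref{eqn:log-density} also gives
\[
p(x,y)\geq e^{-(\sqrt\beta+\beta)/2}\,\varphi(y-x)\geq\tfrac12\varphi(y-x).
\]
Let $x,x'\in K$ with $\ltwo{x-x'}\leq\sqrt\eta/4$, and set $\psi(y):=\min\{\varphi(y-x),\varphi(y-x')\}$. The total variation distance between these two Gaussians is the mass that $N(0,2\eta)$ gives to a centered interval of length $\ltwo{x-x'}$. It is thus at most $\ltwo{x-x'}/\sqrt{4\pi\eta}<1/12$, and Assumption~\ref{assumption:main}(i) yields $\int_K\psi\geq1/3-1/12$. By Markov's inequality, each Gaussian has mass at most $2\eta d/D^2=1/16$ outside the ball of radius $D$ about its center. Consequently
\[
\int\min\{p(x,y),p(x',y)\}\,dy\geq\frac12\int_{K\cap\ball(x;D)\cap\ball(x';D)}\psi(y)\,dy\geq\frac12\Big(\frac13-\frac1{12}-\frac2{16}\Big)=\frac1{16},
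\]
which is~\eqref{eqn:overlap}.\qed

\end{document}
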